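# Beyond the Payment Identity: A Short Optimality Proof for Ex-Post Auctions with Affiliated Normal and Log-Normal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheng and Guo study a single-item auction, AffMyerson, for private values that are jointly normal or log-normal with an M-matrix precision. They prove that it is truthful and ex-post individually rational for every such prior. When the prior is correct, it maximizes revenue among mechanisms with these two properties, no positive transfers and finite expected payments. We give a self-contained proof from two short lemmas that cover both families at once. The first reads each bidder's price off the signs of the precision matrix. The second bounds information rent by rescaling the bidder's quantile. The proof uses no envelope theorem, payment identity or regularity lemma. It also shows that the conditions on transfers and expected payments can be dropped.

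**Keywords:** optimal auction design; correlated values; M-matrix priors; information rent

## 1 Introduction

Suppose a user asks an assistant which tent to buy, and several brands compete for one sponsored mention. Their values tend to rise together, so each bid tells the platform something about the others. Sheng and Guo [1] model this with a normal or log-normal prior whose precision matrix has nonpositive off-diagonal entries. Their auction, AffMyerson, sells to the highest nonnegative conditional virtual value. Their main result is that this auction is truthful and ex-post individually rational and, under the correct prior and two side conditions, revenue-optimal among such mechanisms.

Their proof follows Myerson [2] and Roughgarden and Talgam-Cohen [3]. It first determines the payments of every competing mechanism, using monotonicity, the envelope theorem and a normalization at value zero. It then converts those payments into virtual surplus. This is done once for each family.

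**The bound the proof needs, and how we get it.** Optimality requires only a lower bound on each bidder's *average* utility. Fix the rivals' values and a number $\lambda<1$, and move the bidder from upper quantile $q$ to the better quantile $\lambda q$. Utility is nonnegative, so the move multiplies average utility by at most $1/\lambda$. The bidder could keep its old report, so the move adds at least the increase in value times the old winning probability. Comparing these two statements as $\lambda\to1$ gives the bound.

**Contributions.** For one item and the two prior families above, we obtain the following.

1. **Optimality without characterizing the competitors.** The revenue bound uses each of the two incentive constraints once, followed by Fatou's lemma (Lemma 2).
2. **One argument for both families.** Truthfulness and uniqueness of the price follow from one sign change, with no derivative of a virtual value (Lemma 1, Theorem 3).
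3. **No side conditions.** Under the correct prior, AffMyerson is optimal among all ex-post incentive compatible and ex-post individually rational mechanisms, including those that randomize or pay bidders (Theorem 4).

## 2 Related Work

**Optimal auctions with correlated values.** Conditional virtual values appear in Segal [4], Chung and Ely [5], and Roughgarden and Talgam-Cohen [3]. The sign condition on the precision matrix is the Gaussian form of affiliation [6]. The statements we reprove are Sheng and Guo's [1, Lemma 5.3 and Theorems 5.4, 5.5, 5.7, 5.9]. Our last step, pointwise maximization of virtual surplus, is Myerson's [2].

**Proofs of the revenue bound.** The inequality in Lemma 2 is classical, and quantile coordinates come from Bulow and Roberts [7]. Alaei et al. [8] rederive optimality in these coordinates, using monotonicity and revenue equivalence. Moore [9] studies auctions with only downward incentive constraints, and Berzack et al. [10] handle these through a one-sided envelope theorem. Cai et al. [11] bound revenue by a weighted sum of incentive constraints on discrete types, and Daskalakis et al. [12] carry such bounds to bounded continuous types by discretization. Lemma 2 is a weak-duality argument in the same spirit, carried out directly on an unbounded interval.

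Two earlier devices are closest to ours. Armstrong [13] dilates all types and differentiates expected utility using the envelope theorem. Bergemann et al. [14] bound rents in a common-value auction through one family of downward misreports. We dilate quantiles, and we differentiate only the prior's quantile function. We have not found this proof of the bound elsewhere.

## 3 Model and Preliminaries

This section fixes the class of mechanisms and derives the one formula we need from the prior.

### 3.1 Environment

One item is offered to $n$ bidders with private values $\mathbf s=(s_1,\dots,s_n)\in I^n$. In [1] the parameters of the prior depend on a conversation, which we hold fixed.

**Assumption 1 (M-matrix prior).** Let $\mathbf y\sim\mathcal N(\boldsymbol\mu,Q^{-1})$, where $Q$ is symmetric positive definite and $Q_{ij}\le0$ for $i\ne j$. In the *normal family*, $s_i=y_i$ and $I=\mathbb R$. In the *log-normal family*, $s_i=e^{y_i}$ and $I=(0,\infty)$.

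A mechanism consists of Borel winning probabilities $x_i(\mathbf s)\ge0$ with $\sum_i x_i\le1$ and Borel expected payments $p_i(\mathbf s)\in\mathbb R$. Write $u_i=s_ix_i-p_i$. The mechanism is *ex-post individually rational* (EPIR) if $u_i\ge0$. It is *ex-post incentive compatible* (EPIC) if no type $t'$ gains by reporting $t$:

$$
u_i(t',\mathbf s_{-i})\ \ge\ u_i(t,\mathbf s_{-i})+(t'-t)\,x_i(t,\mathbf s_{-i})\qquad\text{for all } i,\ t,\ t',\ \mathbf s_{-i}. \tag{1}
$$

With private values this is dominant-strategy truthfulness. EPIR gives $p_i\le|s_i|$, which is integrable in both families. Hence $\mathrm{Rev}=\sum_i\mathbb E[p_i]$ is well defined in $[-\infty,\infty)$.

### 3.2 Hazard Rates from the Precision Matrix

Let $h_i(\mathbf s)$ be bidder $i$'s inverse hazard rate. This is the upper tail probability at $s_i$ divided by the density at $s_i$, both conditional on $\mathbf s_{-i}$.

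Let $g$ be the density of $\mathbf y$, let $\mathbf e_i$ be the $i$th unit vector, and put $\mathbf a=Q(\mathbf y-\boldsymbol\mu)$. Expanding the quadratic form shows that the conditional inverse hazard rate of $y_i$ is

$$
m_i=\int_0^\infty\frac{g(\mathbf y+r\mathbf e_i)}{g(\mathbf y)}\,dr=\int_0^\infty e^{-ra_i-Q_{ii}r^2/2}\,dr. \tag{2}
$$

This is the classical Laplace integral for the Mills ratio (see [15]). It shows that $m_i$ is a continuous function of $a_i\in\mathbb R$ that decreases strictly from $\infty$ to $0$.

Passing from $y_i$ to $e^{y_i}$ preserves the tail probability and divides the density by $s_i$. Therefore

$$
h_i=m_i\quad\text{(normal)},\qquad h_i=s_im_i\quad\text{(log-normal)}. \tag{3}
$$

## 4 The AffMyerson Mechanism

Bidder $i$'s *conditional virtual value* and the score it has to reach are

$$
\psi_i=s_i-h_i,\qquad c_i=\max\bigl(\{0\}\cup\{\psi_j:j\ne i\}\bigr).
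$$

AffMyerson keeps the item if every $\psi_i$ is negative. Otherwise it sells to a bidder with the largest $\psi_i$, breaking ties by index. Thus $i$ wins if $\psi_i>c_i$ and loses if $\psi_i<c_i$. The winner pays the infimum of its winning reports, and the others pay nothing. Appendix S1 rewrites $\psi_i$ in the notation of [1].

## 5 Theoretical Analysis

The first lemma describes AffMyerson, and the second constrains its competitors. The incentive and optimality theorems then follow.

### 5.1 One Crossing and One Rent Bound

**Lemma 1 (One crossing).** *Under Assumption 1, fix $i$ and $\mathbf s_{-i}$. There is a number $\tau>0$ such that, for every report $t\in I$ of bidder $i$, the gap $\psi_i-c_i$ has the sign of $t-\tau$.*

*Proof.* As $t$ runs through $I$, the coordinate $a_i$ increases strictly from $-\infty$ to $\infty$. Every other $a_j$ is nonincreasing, because $Q_{ji}\le0$. By (2) and (3), $m_i$ falls strictly from $\infty$ to $0$ and each rival's $h_j$ is nondecreasing. So $c_i\ge0$ is nonincreasing.

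For $t\le0$ we have $\psi_i<0\le c_i$. For $t>0$,

$$
\frac{\psi_i-c_i}{t}=1-\frac{h_i}{t}-\frac{c_i}{t},
$$

where $h_i/t$ is $m_i/t$ or $m_i$, according to the family. In both cases the right side is continuous and increases strictly from $-\infty$ to $1$ on $(0,\infty)$. Let $\tau$ be its zero. ∎

**Lemma 2 (Rent bound).** *Let $S$ take values in $I$ with a continuous positive density $f$. Put $G(t)=\Pr(S>t)$ and $h=G/f$. Suppose the Borel functions $u,x:I\to[0,\infty)$ satisfy $u(t')\ge u(t)+(t'-t)x(t)$ whenever $t'>t$. Then*

$$
\mathbb E[u(S)]\ \ge\ \mathbb E[x(S)h(S)].
$$

*Proof.* We may assume $\mathbb E[u(S)]<\infty$. Write $S=v(q)$, where $v=G^{-1}$ and $q$ is uniform on $(0,1)$. For $0<\lambda<1$ put $S_\lambda=v(\lambda q)>S$. Using first $u\ge0$ and then the hypothesis,

$$
\mathbb E[u(S)]\ \ge\ \int_0^\lambda u(v(r))\,dr\ =\ \lambda\,\mathbb E[u(S_\lambda)]\ \ge\ \lambda\,\mathbb E[u(S)]+\lambda\,\mathbb E[(S_\lambda-S)\,x(S)].
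$$

Rearranging gives

$$
\mathbb E[u(S)]\ \ge\ \lambda\,\mathbb E\!\left[x(S)\,\frac{v(\lambda q)-v(q)}{1-\lambda}\right].
$$

The fraction is nonnegative and tends to $-qv'(q)=G(S)/f(S)$ as $\lambda\uparrow1$. Fatou's lemma completes the proof. ∎

### 5.2 Incentive Compatibility and Optimality

**Theorem 3 (Truthfulness for every prior in either family).** *Run AffMyerson with any prior satisfying Assumption 1, correct or not. The winner's payment is the unique report at which $\psi_i=c_i$, and it lies in $(0,s_i]$. The mechanism is EPIC and EPIR.*

*Proof.* Fix $\mathbf s_{-i}$. By Lemma 1, reports above $\tau$ win and reports below $\tau$ lose. So the price is $\tau>0$, and a winning report is at least $\tau$. Every report gives a bidder of value $s_i$ utility $s_i-\tau$ or $0$, and the truthful report gives the larger of the two. (The price is Borel, since for $t\in I$ the set of $\mathbf s_{-i}$ with $\tau<t$ is the open set where $\psi_i>c_i$ at report $t$.) ∎

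**Theorem 4 (Revenue optimality).** *Let the values follow Assumption 1. Every EPIC and EPIR mechanism satisfies*

$$
\mathrm{Rev}\le\mathbb E\bigl[\max\{0,\psi_1,\dots,\psi_n\}\bigr]<\infty,
$$

*and AffMyerson run with the true prior attains this bound.*

*Proof.* Given $\mathbf s_{-i}$, the value $s_i$ has a continuous positive density on $I$. By (1) and EPIR, Lemma 2 applies. Averaging over $\mathbf s_{-i}$ gives $\mathbb E[u_i]\ge\mathbb E[x_ih_i]$. Since $s_ix_i$ is integrable,

$$
\mathrm{Rev}=\sum_i\bigl(\mathbb E[s_ix_i]-\mathbb E[u_i]\bigr)\ \le\ \mathbb E\Bigl[\sum_i x_i\psi_i\Bigr]\ \le\ \mathbb E\bigl[\max\{0,\psi_1,\dots,\psi_n\}\bigr]. \tag{4}
$$

The last term is finite because $\psi_i\le|s_i|$.

For AffMyerson the second inequality is an equality by definition. So is the first: with $G$ the conditional tail of $s_i$, the tail formula for a mean gives

$$
\mathbb E[u_i\mid\mathbf s_{-i}]=\mathbb E[(s_i-\tau)^+\mid\mathbf s_{-i}]=\int_\tau^\infty G(t)\,dt=\mathbb E[x_ih_i\mid\mathbf s_{-i}].\qquad∎
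$$

AffMyerson's payments lie in $[0,|s_i|]$, so it makes no positive transfers and has finite expected payments. It therefore belongs to the smaller class considered in [1] and is optimal there too. This completes the proof of the main result for both families.

Two companion results of [1] also follow quickly. Neither is used above.

**Corollary 5 (Strict advantage over IPV-Myerson).** *In the normal family, suppose some $Q_{ij}<0$. Then AffMyerson with the true prior earns strictly more than IPV-Myerson, which is Myerson's auction for the true marginals treated as independent* (proof: Appendix S2).

**Proposition 6 (Exact regularity).** *Let $R=(1-\Phi)/\phi$ be the standard normal Mills ratio. In the normal family, $\psi_i$ is always strictly increasing in $s_i$. In the log-normal family, it is increasing on all of $(0,\infty)$ if and only if*

$$
Q_{ii}^{-1/2}\le\sigma^\star:=\min_{z\in\mathbb R}\{2/R(z)-z\},
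$$

*and it is then strictly increasing* (proof: Appendix S1).

### 5.3 Comparison with the Earlier Proof

| Step | Proof in [1, Appendices S1–S4] | This proof |
|---|---|---|
| Own and rival scores | Conditional moments, the differential equation for $R$, the Mills bound, and a second derivation for log-normal values | Signs in (2) |
| Competing mechanisms | Monotone allocation, envelope theorem, normalization at zero, payment identity | Constraint (1) and $u_i\ge0$, as given |
| Revenue bound | Exchange of integrals (normal); integration by parts and a tail estimate (log-normal) | Lemma 2, once |
| Side conditions | No positive transfers, finite expected payments | None |

The main saving is that no structural fact about a competitor has to be proved. We never show that its allocation is monotone or that its utility is the integral of its allocation. The normalization disappears because we prove an inequality. A flat subsidy breaks the identity between revenue and virtual surplus, but it only adds slack to (4).

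## 6 Scope and Limitations

The proof concerns one item, private values and the priors of Assumption 1. Three limits apply. (i) Optimality requires the correct prior and is relative to mechanisms whose constraints hold ex post. (ii) Lemma 2 is one-sided and does not give revenue equivalence, which the theorem does not need. (iii) We do not revisit the revenue-stability bound, the neural parameterization or the experiments of [1].

## Supplementary Material

### S1 Closed forms and exact regularity

**Closed forms.** Put $\sigma=Q_{ii}^{-1/2}$ and

$$
z=\sigma a_i=\frac{y_i-\mu_{i\mid-i}}{\sigma},\qquad \mu_{i\mid-i}=\mu_i-\frac1{Q_{ii}}\sum_{j\ne i}Q_{ij}(y_j-\mu_j).
$$

Since $R(z)=\int_0^\infty e^{-zw-w^2/2}\,dw$, substituting $r=\sigma w$ in (2) gives $m_i=\sigma R(z)$. Hence $\psi_i=s_i-\sigma R(z)$ in the normal family and $\psi_i=s_i[1-\sigma R(z)]$ in the log-normal family. These are the formulas of [1, Definition 4.1 and Theorem 5.9(i)].

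**Proof of Proposition 6.** The normal case holds because $m_i$ decreases in $s_i$. For the log-normal case we differentiate, as in [1]. With $k(z)=2/R(z)-z$, the identity $R'=zR-1$ gives

$$
\frac{\partial\psi_i}{\partial s_i}=1-\sigma R(z)-R'(z)=R(z)\bigl(k(z)-\sigma\bigr),
$$

and $z$ ranges over all of $\mathbb R$.

The integral for $R$ gives $R(z)<1/z$ for $z>0$. Thus $k(z)>|z|$ everywhere, and $k$ attains its minimum $\sigma^\star$. If $\sigma>\sigma^\star$, the derivative is negative near a minimizer. If $\sigma\le\sigma^\star$, it is nonnegative, and its zeros are isolated because $k$ is real analytic and nonconstant. So $\psi_i$ is strictly increasing. ∎

The decimal value $\sigma^\star\approx1.5176$ is the numerical evaluation of this minimum reported in [1].

### S2 Strict advantage over IPV-Myerson

**Proof of Corollary 5.** IPV-Myerson is AffMyerson run with the product of the true marginals. That prior has a diagonal precision matrix, so the auction is EPIC and EPIR by Theorem 3. It therefore obeys (4) with the true virtual values. As in [1], we find an open set on which it allocates suboptimally.

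Consider the region where all of $i$'s rivals have negative values. Their virtual values are negative under both priors. On this region IPV-Myerson sells to $i$ above a constant reserve $r$ and keeps the item below it.

Because $Q_{ij}<0$, formula (2) shows that the true $\psi_i(r,\mathbf s_{-i})$ is strictly decreasing in $s_j$. It is therefore nonzero at some point $(r,\mathbf s_{-i})$ of the region, and it keeps its sign on a small open box around that point.

If the sign is positive, IPV-Myerson forgoes a positive virtual value on the half of the box where $s_i<r$. If it is negative, IPV-Myerson accepts a negative virtual value on the half where $s_i>r$. Each half has positive probability, so the second inequality in (4) is strict. AffMyerson attains the bound by Theorem 4. ∎
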